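# Quickest Change Detection in High-Dimensional Isotropic Autoregressive Models with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven quickest change detection is studied for a $K$-dimensional first-order autoregressive (AR) disturbance hidden in white Gaussian noise. When the AR coefficient is known, the Ergodic CuSum algorithm of Sun and Zou uses temporal dependence to beat, by a constant factor, the stationary CuSum algorithm, which ignores it. We determine how much of this gain survives when the coefficient is unknown. We assume that the stationary and innovation covariances of the disturbance are fixed, known multiples of the identity, and let $K\to\infty$. If the average run length must be at least $\gamma$ and $\log\gamma=o(K^2)$, the minimax delay is
$$\frac{\log\gamma}{\kappa K}-\Big(\frac{\kappa_2}{2\kappa^3}+o(1)\Big)\frac{(\log\gamma)^2}{K^3}+O(1),$$
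with explicit constants $\kappa,\kappa_2$. The stationary CuSum attains the first term, so for $K\ll\log\gamma\ll K^2$ no algorithm improves on its worst-case delay to first order. A test based on the Gram matrix of recent samples attains the second term. Provided $\log\gamma\gg K$, the known-parameter delay is attainable to first order if and only if $\log\gamma\gg K^2$. Memory has the same quadratic threshold. For deterministic detectors with $m$ bits, the best relative saving on the first term has order $\min\{m,\log\gamma,K^2\}/K^2$, provided that $m$ and $\log\gamma$ exceed a constant times $K^{3/2}$ and $\log\gamma\le2^{m/5}$.

**Index Terms:** Hidden Markov model, sequential change detection, minimax lower bound, Gram matrix, finite memory.

## I. Introduction

In quickest change detection (QCD), an alarm should follow a change in distribution with little delay, while false alarms stay rare [2], [3]. Sun and Zou [1] studied a version motivated by power systems, in which an AR disturbance appears in white measurement noise. For known parameters and fixed dimension $K$, they identified the optimal first-order delay and proposed a recursive Ergodic CuSum algorithm to attain it. For unknown parameters, they proposed an online gradient ascent CuSum (OGA-CuSum), which maintains $K\times K$ matrix estimates, and bounded its false alarm rate. In their simulations, OGA-CuSum is close to the Ergodic CuSum. The stationary CuSum, which treats the samples as independent, is slower than the Ergodic CuSum.

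They give no delay guarantee for the data-driven setting. In this paper, we ask how good such a guarantee could be in high dimension, for any algorithm. We give the detector the stationary distribution and the innovation covariance, both isotropic, and withhold only the AR coefficient. It turns out that the stationary CuSum is first-order minimax until both the logarithm of the average run length and the number of stored bits reach order $K^2$.

### A. Related Works

QCD with an unknown post-change parameter is well developed in fixed dimension, through generalized likelihood ratios [2], [3], online estimates [4], sliding windows [5] and predictive mixtures [6]. There, learning the parameter costs nothing to first order.

The closest high-dimensional work is by Malinas, Song, Robinson and Hero [7]. They consider independent Gaussian samples, compute the delay of a window-limited CuSum whose window is proportional to the dimension, and optimize over shrinkage estimators. Our samples are dependent, and our lower bound holds for all stopping times. For directly observed vector AR processes, [8] gives a sequential procedure under sparsity, and [9] gives minimax results for offline testing under a low-rank assumption. Neither determines the minimax sequential delay.

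White noise tests based on squared sample autocovariances [10] are quadratic forms in the diagonals of the Gram matrix. Our statistic can be viewed as a likelihood ratio version of that idea. The divergence between a Gram matrix of independent vectors and a Gaussian matrix was studied in [11].

Finite-memory testing goes back to [12]. Memory–sample tradeoffs are known for detecting correlations [13] and for other high-dimensional problems with independent samples [14], [15]. They concern the number of samples needed to distinguish the hypotheses. Here one sample already distinguishes them, and memory limits the rate at which evidence accumulates.

### B. Contributions and Major Challenges

For the isotropic first-order model, we prove a lower bound for all stopping times (Theorem 1) and match its second-order constant when $\log\gamma=o(K^2)$ (Theorem 2). We then determine when the known-parameter delay is attainable (Theorem 3), and find the order of the memory–delay tradeoff above the scale $K^{3/2}$ (Theorem 4).

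The main difficulty is that the likelihood of a hidden AR model, averaged over the unknown coefficient, has no usable closed form. By symmetry it depends only on the Gram matrix of the samples. We show that the diagonals of this matrix behave like independent *scalar* hidden AR processes whose parameters are the squares of the original ones. The approximation holds only in mean square, and we use the measurement noise to turn it into a sharp divergence bound.

A second difficulty is that an $m$-bit detector may observe the disturbance for arbitrarily long. We show that when $m\ge K^{3/2}$, whatever it stores is worth only $O(m/K)$ nats per sample.

Several techniques are borrowed. These are Lai's choice of a change point [3], strong converses by conditioning [16], revealing a Haar matrix one direction at a time as in [17], and the semiconvexity argument behind the HWI inequality [18].

### C. Paper Organization

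Section II gives the model. Section III proves the lower bound, and Section IV constructs matching stopping times. Section V treats limited memory, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Fix $s>0$ and $\rho\in(0,1)$, and put $r=s(1-\rho^2)$, $\sigma^2=1+s$ and $p=s/\sigma^2$. We observe $y_t\in\mathbb R^K$. For $t<t_0$ we have $y_t=\nu_t$, and for $t\ge t_0$
$$y_t=x_t+\nu_t,\qquad x_t=\rho Ux_{t-1}+\omega_t .$$
Here $\nu_t\sim\mathcal N(0,I)$, $\omega_t\sim\mathcal N(0,rI)$ and $x_{t_0-1}\sim\mathcal N(0,sI)$ are independent. The change point $t_0$ and the orthogonal matrix $U\in O(K)$ are unknown.

The matrices $A=\rho U$ are exactly the solutions of $sI=sAA^\top+rI$. So this is the class of *all* first-order models in [1] with stationary covariance $sI$ and innovation covariance $rI$, started in stationarity.

For $\gamma\ge1$, define the worst-case average detection delay (WADD) and its minimax value under the average run length (ARL) constraint by
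$$J(\tau)=\sup_{U}\sup_{t_0\ge1}\operatorname{ess\,sup}\mathbb E^U_{t_0}[(\tau-t_0)^+\mid y_1,\dots,y_{t_0-1}],\qquad J^*(\gamma)=\inf_{\tau:\ \mathbb E_\infty\tau\ge\gamma}J(\tau).$$

Constants $c,C>0$ depend only on $(s,\rho)$ and may change from line to line. Throughout, $K$ exceeds such a constant. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and Schatten norms.

Number the post-change samples $1,2,\dots$, and let $P_U$ be their law. Let $P_\infty$ and $P_{\rm st}$ be the laws of i.i.d. $\mathcal N(0,I)$ and $\mathcal N(0,\sigma^2I)$ samples. Let $Q$ be the law under which $U$ is Haar distributed on $SO(K)$ and the samples follow $P_U$. A superscript $n$ restricts a law to $Y=[y_1,\dots,y_n]$. Put $\tilde y_t=y_t/\sigma$ and $\tilde Y=Y/\sigma$.

For $a,u\in(0,1)$, let $\Gamma_j(a,u)$ be the $j\times j$ Toeplitz matrix with unit diagonal and off-diagonal entries $au^{|k-l|}$. Its eigenvalues lie in $[1-a,\frac{1+u}{1-u}]$. Define
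$$\mathcal I(a,u)=-\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1-a+\frac{a(1-u^2)}{|1-ue^{i\vartheta}|^2}\Big)d\vartheta>0 .$$
One-step prediction errors decrease to the Kolmogorov–Szegő limit, so
$$j\,\mathcal I(a,u)-o(j)\le-\tfrac12\log\det\Gamma_j(a,u)\le j\,\mathcal I(a,u).\tag{1}$$
The constants in our results are
$$\kappa=\tfrac12\big(s-\log(1+s)\big),\qquad\kappa_1=\mathcal I(p,\rho),\qquad\kappa_2=\mathcal I(p^2,\rho^2).$$

Under $P_U$, the $K$ coordinates of $(U^{-t}\tilde y_t)_{t\le n}$ are independent, each with covariance $\Gamma_n(p,\rho)$. Hence the covariance of $Y$ lies between $I$ and $CI$, and
$$D(P_U^n\|P_{\rm st}^n)=-\tfrac K2\log\det\Gamma_n(p,\rho)\le nK\kappa_1.\tag{2}$$
The stationary CuSum uses the increments $\ell(y)=\frac p2|y|^2-K\log\sigma$, whose post-change mean is $\kappa K$. The information rate $\mathcal K$ of [1] equals $(\kappa+\kappa_1)K$. The two benchmark delays are therefore
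$$n_{\rm st}=\frac{\log\gamma}{\kappa K},\qquad n_{\rm erg}=\frac{\log\gamma}{(\kappa+\kappa_1)K}.$$
They can be far apart. For $s=0.1$ and $\rho=0.99$, their ratio is about $13.7$.

We use standard tail bounds for Gaussian quadratic forms and singular values [19], together with the following facts.

* **(F1)** A Gaussian vector with covariance at most $CI$ satisfies $\operatorname{Var}f\le C\,\mathbb E|\nabla f|^2$. Haar measure on $SO(K)$, with the Frobenius distance, satisfies $\operatorname{Var}f\le C\operatorname{Lip}(f)^2/K$ and $W_2^2(\mu,\mathrm{Haar})\le CD(\mu\|\mathrm{Haar})/K$. The last two follow from its logarithmic Sobolev inequality [20, Ch. 5] and [18].
* **(F2)** In the QR decomposition of a standard Gaussian $K\times n$ matrix, the orthonormal factor is uniform and independent of the triangular factor. The latter has the *Bartlett law*: its entries are independent, $\mathcal N(0,1)$ above the diagonal and $\chi_{K-i+1}$ at position $(i,i)$.
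* **(F3)** If $Z\sim\mathcal N(0,vI)$ is independent of $(X,X')$, then convexity gives $D(X+Z\|X'+Z)\le\mathbb E|X-X'|^2/(2v)$.
* **(F4)** If $G=R^\top R$ and $G'=R'^\top R'$ are Cholesky factorizations and both spectra lie in $[cK,CK]$, then $\|R-R'\|_q\le C\|G-G'\|_q/\sqrt K$ for $q\in\{2,4\}$. To see this, integrate $dR=\operatorname{up}(R^{-\top}dG\,R^{-1})R$ along the segment from $G$ to $G'$. The map $\operatorname{up}$ keeps the upper triangle and half the diagonal, and it is bounded in these norms independently of dimension [21].

## III. Universal Lower Bound on WADD

### A. Information in the Temporal Dependence

The quantity $D_n=D(Q^n\|P_{\rm st}^n)$ measures the evidence in $n$ samples that the stationary CuSum discards. It is nondecreasing in $n$. For known $U$ the corresponding quantity (2) has order $nK$. For unknown $U$ it is much smaller.

**Lemma 1.** *For all $n$, $D_n\le Cn^2$. For $\sqrt K\le n\le cK$,*
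$$D_n\le\big(\kappa_2/2+C\sqrt{n/K}\big)n^2 .$$

**Lemma 2.** *Under $Q$, the variable $\psi_n=\log(dQ^n/dP_\infty^n)$ has mean $n\kappa K+D_n$ and variance at most $C(nK+n^2)$.*

The proofs are in Appendices A and B.

### B. Lower Bound for All Stopping Times

Let $\mathbb E_\infty\tau\ge\gamma$ and let $N\ge1$ be an integer. As in [3], some $t_0$ satisfies
$$P_\infty(\tau\ge t_0)>0,\qquad P_\infty(\tau<t_0+N\mid\tau\ge t_0)\le N/\gamma .$$
Otherwise $N<\gamma$ and $\mathbb E_\infty\tau<N\sum_{j\ge0}(1-N/\gamma)^j=\gamma$.

Condition on $\{\tau\ge t_0\}$ and put $T=\tau-t_0+1$. We include the conditioned pre-change history in both $Q$ and $P_\infty$ as an independent component. Then
$$P_\infty(T\le N)\le N/\gamma,\qquad J(\tau)\ge\mathbb E_QT-1 .$$

**Lemma 3.** *Let $g,v\ge0$. Suppose that every $n\le N$ with $\delta_n=Q(T\le n)>0$ satisfies*
$$-\log P_\infty(T\le n)\le n\kappa K+g+v/\sqrt{\delta_n}.\tag{3}$$
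*Then*
$$J(\tau)\ge\min\Big\{N,\frac{\log(\gamma/N)-g}{\kappa K}\Big\}-2-\frac{2v}{\kappa K}.$$

*Proof.* Let $n_0$ be the integer part of the minimum, and let $a=v/(\kappa K)$. For $n<n_0$, (3) gives $\delta_n\le\min\{1,a^2/(n_0-n)^2\}$. These bounds sum to at most $2a$. Hence $\mathbb E_QT\ge\sum_{0\le n<n_0}(1-\delta_n)\ge n_0-2a$. ∎

**Theorem 1.** *For every $\gamma\ge1$ and every integer $N\ge1$,*
$$J^*(\gamma)\ge\min\Big\{N,\frac{\log\gamma-D_N}{\kappa K}\Big\}-C\Big(1+\frac NK\Big).\tag{4}$$
*In particular, if $\log\gamma\le cK^2$, then*
$$J^*(\gamma)\ge n_{\rm st}-\Big(\frac{\kappa_2}{2\kappa}+C\sqrt{\frac{n_{\rm st}}K}\Big)\frac{n_{\rm st}^2}K-C.\tag{5}$$

*Proof.* Fix $n\le N$ with $\delta=\delta_n>0$, and let $Q'=Q(\cdot\mid T\le n)$. By Cauchy–Schwarz, every square-integrable $Z$ satisfies
$$\mathbb E_{Q'}Z\le\mathbb E_QZ+\sqrt{\operatorname{Var}_Q(Z)/\delta}.\tag{6}$$
On the history and the first $n$ samples, data processing gives
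$$-\log P_\infty(T\le n)\le D(Q'\|P_\infty)=\log(1/\delta)+\mathbb E_{Q'}\psi_n .$$
Since $\log(1/\delta)\le\delta^{-1/2}$, Lemma 2 and (6) give (3) with $g=D_N$ and $v=C\sqrt{NK+N^2}$. Lemma 3 now yields (4). For (5), take $N=\lceil\max\{n_{\rm st},\sqrt K\}\rceil$ and apply Lemma 1. ∎

**Remark 1.** Theorem 1 covers OGA-CuSum with any step size and initialization that do not depend on $U$. The proof bounds the Haar average of $\mathbb E^U_{t_0}[\tau-t_0\mid\tau\ge t_0]$, so it does not rely on an exceptional coefficient or an exceptional pre-change history.

## IV. Asymptotically Optimal Stopping Times

### A. Running a Second Test with the Stationary CuSum

Put $b=\log(4\gamma)$ and $\bar n=b/(\kappa K-1)$. Let $\tau_{\rm st}$ be the first time that
$$S_t=(S_{t-1}+\lfloor\ell(y_t)\rfloor)^+,\qquad S_0=0,$$
reaches $b$. The rounding is needed only in Section V. The next lemma holds without it, by the same proof.

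**Lemma 4.** *Let $\tau'$ be a stopping time with $P_\infty(\tau'\le t)\le te^{-b}$ for all $t$. Let $1\le n\le\bar n$. Suppose that $\tau'<t_0+n$ with conditional probability at least $\alpha$, for every $U$, $t_0$ and pre-change history. Then $\tau=\min\{\tau_{\rm st},\tau'\}$ has ARL at least $\gamma$, and*
$$J(\tau)\le n_{\rm st}-\alpha(\bar n-n)+C(1+n_{\rm st}/K).$$

*Proof.* Ville's inequality and a union bound over starting points give $P_\infty(\tau_{\rm st}\le t)\le te^{-b}$. Hence $\mathbb E_\infty\tau\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$.

Let $T_{\rm st}=\tau_{\rm st}-t_0+1$. For $j>\bar n$, the event $T_{\rm st}>j$ implies that the post-change samples satisfy
$$\sum_{t\le j}\ell(y_t)<j\kappa K-(j-\bar n)(\kappa K-1).$$
By the lower-tail bound for positive Gaussian quadratic forms [22, Lemma 1], this has probability at most $\exp(-cK(j-\bar n)^2/j)$. Summing over $j$ gives $\mathbb E(T_{\rm st}-\bar n)^+\le C(1+\sqrt{\bar n/K})$ for every history. Finally,
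$$(\tau-t_0)^+\le\bar n+(T_{\rm st}-\bar n)^+-(\bar n-n)\mathbb 1\{\tau'<t_0+n\},$$
and $\bar n\le n_{\rm st}+C(1+n_{\rm st}/K)$. ∎

Taking $\tau'=\infty$ and $\alpha=0$ gives $J(\tau_{\rm st})\le n_{\rm st}+C(1+n_{\rm st}/K)$.

### B. The Gram Test

Write $\Gamma_j=\Gamma_j(p^2,\rho^2)$. For an $n\times n$ matrix $M$, let $M_{[d]}\in\mathbb R^{n-d}$ be its $d$-th superdiagonal, and define
$$\Phi(M)=\frac12\sum_{d=1}^{n-1}\Big(M_{[d]}^\top(I-\Gamma_{n-d}^{-1})M_{[d]}-\log\det\Gamma_{n-d}\Big).$$
Each summand is the log likelihood ratio of a scalar hidden AR process against white noise. It can be computed by the forward recursion of [1].

Given a window of $n\le K$ samples, let $R$ be the Cholesky factor of $\tilde Y^\top\tilde Y$. Our main statistic is $\Phi(R)$, which requires no estimate of $U$. To cover matrices $U$ whose low powers have large traces, we add
$$\Phi_{d,\pm}=\sum_{t=d+1}^n\Big(\pm\lambda\langle\tilde y_{t-d},\tilde y_t\rangle-\frac{\lambda^2}2|\tilde y_{t-d}|^2\Big),\qquad1\le d\le d_0 .$$
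The combined statistic is
$$\Lambda=\sum_{t=1}^n\ell(y_t)+\max\Big\{\Phi(R),\max_{d,\pm}\Phi_{d,\pm}\Big\}-\log(2d_0+1).$$

Under $P_{\rm st}$, the variable $e^{\Phi(R)}$ has mean one by (F2), and each $e^{\Phi_{d,\pm}}$ has mean one by successive conditioning. Therefore $\mathbb E_\infty e^\Lambda\le1$. Let $\tau'$ be the first time at which $\Lambda$, computed on the last $n$ samples, reaches $b$. Markov's inequality gives $P_\infty(\tau'\le t)\le te^{-b}$.

**Lemma 5.** *There are constants $d_0,\lambda$ such that, if $K\to\infty$ and $\sqrt K\le n=o(K)$, then for every $\eta>0$*
$$\inf_{U\in O(K)}P_U\big(\Lambda\ge n\kappa K+(\kappa_2/2-\eta)n^2\big)\to1 .$$

The proof is in Appendix C.

**Theorem 2.** *If $K\to\infty$ and $\log\gamma=o(K^2)$, then*
$$J^*(\gamma)=\frac{\log\gamma}{\kappa K}-\Big(\frac{\kappa_2}{2\kappa^3}+o(1)\Big)\frac{(\log\gamma)^2}{K^3}+O(1).$$
*In particular, the stationary CuSum is minimax to within $O(1)$ samples when $\log\gamma=O(K^{3/2})$, and it is first-order minimax when $K\ll\log\gamma\ll K^2$.*

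*Proof.* The lower bound is (5). For the upper bound, let $C_1$ be a large constant. If $\bar n\le C_1\sqrt K$, use $\tau_{\rm st}$. Otherwise fix $\eta\in(0,\kappa_2/8)$ and use the Gram test with
$$n=\Big\lceil\bar n-(\kappa_2/2-2\eta)\frac{\bar n^2}{\kappa K}\Big\rceil .$$
For large $K$ we have $\sqrt K\le n\le\bar n$, and $n/\bar n\to1$. Therefore
$$n\kappa K+(\kappa_2/2-\eta)n^2\ge b+(\eta-o(1))\bar n^2\ge b .$$
By Lemma 5, Lemma 4 applies with $\alpha\to1$. Its additive constant does not depend on $\eta$, so we may let $\eta\to0$ slowly. ∎

### C. When the Known-Parameter Delay Is Attainable

**Theorem 3.** *Let $K\to\infty$ and $\log\gamma/K\to\infty$. Then $J^*(\gamma)/n_{\rm erg}\to1$ if and only if $\log\gamma/K^2\to\infty$.*

*Proof.* Convexity and (2) give $D_N\le NK\kappa_1$. So (4) with $N=\lfloor n_{\rm erg}\rfloor$ gives $J^*\ge(1-o(1))n_{\rm erg}$.

Suppose that $\log\gamma/K^2\to\infty$. For small $\varepsilon>0$, choose an $\varepsilon\sqrt K$-net of $O(K)$ in Frobenius norm with at most $(3/\varepsilon)^{K^2}$ points. Replace $\Lambda$ by
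$$\max_{U'\text{ in the net}}\log\frac{dP^n_{U'}}{dP^n_\infty}-K^2\log\frac3\varepsilon ,$$
whose exponential again has $P_\infty$-mean at most one. Let $U'$ be the net point nearest to $U$. By (1), (2) and inequality (11) in Appendix B, its log likelihood ratio has $P_U$-mean at least $nK(\kappa+\kappa_1-C\varepsilon^2-o(1))$. Its variance is at most $CnK$ by (F1). Lemma 4 therefore applies with $n=\lceil(1+\varepsilon)n_{\rm erg}\rceil$ and $\alpha\to1$. This gives $J^*\le(1+\varepsilon+o(1))n_{\rm erg}$.

Conversely, suppose that $\log\gamma/K^2\to a<\infty$ along a subsequence. If $a=0$, Theorem 2 gives $J^*\sim n_{\rm st}$. If $a>0$, take $\varepsilon>0$ small in terms of $a$. The mutual information
$$I_Q(U;y_1,\dots,y_N)=D(P_U^N\|P_{\rm st}^N)-D_N$$
is nondecreasing in $N$. By (1), (2) and Lemma 1, it is at least $\varepsilon\kappa_1K^2/2$ at $N=\lfloor\varepsilon K\rfloor$. Thus $D_N\le NK\kappa_1-\varepsilon\kappa_1K^2/2$ for all $N\ge\varepsilon K$. Now apply (4) with
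$$N=\Big\lfloor\frac{\log\gamma+\varepsilon\kappa_1K^2/2}{(\kappa+\kappa_1)K}\Big\rfloor .$$
It gives $J^*\ge N-O(1)$, so $J^*/n_{\rm erg}$ stays bounded away from one along the subsequence. ∎

**Remark 2.** If $U$ is known, the same test with a one-point net attains $(1+o(1))n_{\rm erg}$ as soon as $\log\gamma\gg K$. The threshold $K^2$ is therefore due to the unknown coefficient.

## V. Memory-Limited Setting

An *$m$-bit detector* has a state $W_t\in\{0,1\}^m\cup\{\mathrm{stop}\}$, updated by $W_t=u_t(W_{t-1},y_t)$. The state "stop" is absorbing, and $\tau$ is its hitting time. The deterministic measurable maps $u_t$ are arbitrary, so computation and a clock are free. Let $J_m^*(\gamma)$ be the minimax delay over these detectors, and let $J^*_\infty=J^*$.

**Theorem 4.** *There is a constant $C_0$ such that, if $C_0K^{3/2}\le m\le\infty$ and $C_0K^{3/2}\le\log\gamma\le2^{m/5}$, then*
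$$c\,\frac{\min\{m,\log\gamma,K^2\}}{K^2}\le1-\frac{J_m^*(\gamma)}{n_{\rm st}}\le C\,\frac{\min\{m,\log\gamma,K^2\}}{K^2}.$$
*The right inequality does not need the condition $\log\gamma\le2^{m/5}$.*

The proof is in Appendix D. The condition $\log\gamma\le2^{m/5}$ only ensures that two CuSum counters fit in memory.

Thus a detector with $o(K^2)$ bits gains nothing to first order from the temporal dependence, however large $\gamma$ is. OGA-CuSum stores order $K^2$ numbers. No deterministic sketch or low-rank variant with $o(K^2)$ bits can have a constant-factor advantage over $n_{\rm st}$ on this class.

## VI. Conclusion

For isotropic first-order AR disturbances with an unknown coefficient, temporal dependence reduces the minimax delay by a constant fraction only when both $\log\gamma$ and the memory reach order $K^2$. For $\log\gamma=o(K^2)$ and unlimited memory, we found the exact leading constant of the saving. We have not determined the constant in the memory tradeoff, or the exact first-order delay when $\log\gamma/K^2$ tends to a finite positive limit.

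## Appendix A: Proof of Lemma 1

For $n>K/3$, convexity and (2) give $D_n\le nK\kappa_1\le Cn^2$. So let $n\le K/3$, and work under $Q$. Let $X,\Omega,V$ have columns $x_t,\omega_t,\nu_t$ for $1\le t\le n$, and let $X_-=[x_0,\dots,x_{n-1}]$.

**Step 1. Revealing $U$.** Write the QR decomposition $X_-=OB$, and put $F=UO=[f_1,\dots,f_n]$. Then $X=\rho FB+\Omega$.

Condition on $(x_0,\Omega,V)$. The vectors $f_1,\dots,f_{t-1}$ determine $x_0,\dots,x_{t-1}$, and hence the first $t$ columns of $O$ and $B$. By Haar invariance, given these vectors, $f_t$ is uniform on the unit sphere orthogonal to them. So $F$ is a uniform frame, independent of $(x_0,\Omega,V)$.

Take an independent Bartlett matrix $R_0$. By (F2), $Z_0=FR_0$ is standard Gaussian and independent of $(x_0,\Omega,V)$. Moreover,
$$X=\rho\sqrt s\,Z_0+\Omega+\rho F\Delta,\qquad\Delta=B-\sqrt s\,R_0.\tag{7}$$
Let $\mathcal G_t$ be generated by $x_0$ and the first $t$ columns of $Z_0$ and $\Omega$.

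Put $\beta_t=\mathbb E\sum_{i<t}B_{it}^2$. Then $\beta_1=0$, and $\beta_{t+1}$ is the mean squared projection of
$$x_t=\rho\sum_{i<t}B_{it}f_i+\rho B_{tt}f_t+\omega_t$$
on the span of $x_0,\dots,x_{t-1}$. This span has dimension $t$ and is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_{t-1}$, the last two terms are independent and centered, and $f_t$ has covariance at most $2I/K$. Since $\mathbb EB_{tt}^2\le sK$, we get $\beta_{t+1}\le\rho^2\beta_t+2st$. Hence $\beta_t\le Ct$.

For the diagonal entries,
$$0\le|x_{t-1}|-B_{tt}\le\Big(\sum_{i<t}B_{it}^2\Big)^{1/2},\qquad\mathbb E\big(|x_{t-1}|-\sqrt{sK}\big)^2\le2s .$$
So $\mathbb E\|B-\sqrt{sK}I\|_F^2\le Cn^2$. The same bound holds for $\sqrt sR_0$ by (F2). Therefore $\mathbb E\|\Delta\|_F^2\le Cn^2$.

The columns of $\rho\sqrt sZ_0+\Omega$ are i.i.d. $\mathcal N(0,sI)$. Apply the chain rule, convexity, and (F3) conditionally on $\mathcal G_{t-1}$ with noise $\omega_t$. This gives
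$$D\big(\mathrm{law}(X)\,\|\,\mathcal N(0,sI)^{\otimes n}\big)\le\frac{\rho^2}{2r}\mathbb E\|\Delta\|_F^2\le Cn^2 .$$
Data processing gives $D_n\le Cn^2$.

Let $\varphi=\log(dQ^n/dP^n_{\rm st})$, viewed as a function of $\tilde Y$. The matrix $\tilde Y=\sqrt p\,X/\sqrt s+\sqrt{1-p}\,V$ is the result of running the Ornstein–Uhlenbeck flow from $X/\sqrt s$ for time $\frac12\log(1/p)$. Along this flow, the relative Fisher information is nonincreasing, and its integral is the drop in divergence [23, Ch. 5]. Hence
$$\mathbb E\|\nabla\varphi(\tilde Y)\|_F^2\le Cn^2.\tag{8}$$

**Step 2. Approximating the Gram matrix.** Now let $\sqrt K\le n\le cK$. For $n\times n$ matrices, write $G\approx G'$ if $\mathbb E\|G-G'\|_F^2\le Cn^3$. Note that $nK\le n^3$. All variables below have moments polynomial in $K$, so events of probability $Ce^{-cn}$ can be discarded by Cauchy–Schwarz.

Let $\sqrt KI+M$ be the triangular QR factor of the standard Gaussian matrix $Z=[Z_0,\Omega/\sqrt r,V]$. Denote the $n\times n$ blocks of $M$ by $M_{kl}$. By (F2), $\|M\|\le C\sqrt n$ outside an event of probability $Ce^{-cn}$. So, block by block,
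$$Z^\top Z\approx KI+\sqrt K(M+M^\top).$$
Also $F^\top\Omega=\sqrt rM_{12}$ and $F^\top V=M_{13}$, so $\Delta^\top F^\top\Omega\approx0$ and $\Delta^\top F^\top V\approx0$.

Insert these approximations and (7) into the identities
$$X^\top X=\rho^2X_-^\top X_-+\rho(B^\top F^\top\Omega+\Omega^\top FB)+\Omega^\top\Omega,$$
$$Y^\top Y=X^\top X+X^\top V+V^\top X+V^\top V .$$
With $h_{ij}=\langle x_i,x_j\rangle/\sqrt K$, we obtain for $1\le i<j\le n$
$$h_{ij}=\rho^2h_{i-1,j-1}+\xi_{ij}+e_{ij},\qquad\frac{\langle y_i,y_j\rangle}{\sqrt K}=h_{ij}+\zeta_{ij}+e'_{ij}.$$
Here $\sum_{i<j}\mathbb E\big(e_{ij}^2+(e'_{ij})^2\big)\le Cn^3/K$, and
$$\xi=\rho\sqrt{sr}(M_{12}+M_{12}^\top)+rM_{22},\qquad\zeta=\rho\sqrt s(M_{13}+M_{13}^\top)+\sqrt r(M_{23}+M_{23}^\top)+M_{33}.$$
For $i<j$, the variables $\xi_{ij}$ and $\zeta_{ij}$ are independent centered Gaussians. Their variances are $s^2(1-\rho^4)$ and $2s+1$.

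The initial values $h_{0j}$ are controlled by
$$X^\top x_0=(\rho\sqrt sZ_0+\Omega)^\top x_0+\rho\Delta^\top F^\top x_0,\qquad F^\top x_0\sim\mathcal N(0,sI_n).$$
This gives $\sum_j\mathbb Eh_{0j}^2\le Cn^3/K$.

Take fresh independent $h'_{0j}\sim\mathcal N(0,s^2)$, and define $h'_{ij}=\rho^2h'_{i-1,j-1}+\xi_{ij}$. Because $\rho^2<1$, we have $\sum_{i<j}\mathbb E(h_{ij}-h'_{ij})^2\le Cn^3/K$.

Let $R'$ be upper triangular, with $R'_{ij}=(h'_{ij}+\zeta_{ij})/\sigma^2$ for $i<j$ and fresh independent diagonal entries $\chi_{K-i+1}$. Its superdiagonals are independent, and
$$R'_{[d]}\sim\mathcal N(0,\Gamma_{n-d}).$$
Put $M'=R'-\sqrt KI$. Its off-diagonal entries are jointly Gaussian with covariance at most $CI$. A net argument gives $\|M'\|\le C\sqrt n$ outside an event of probability $Ce^{-cn}$. The diagonals of $\tilde Y^\top\tilde Y-KI$ and of $\sqrt KM'$ have mean squared norm at most $C(nK+n^3)$. Consequently,
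$$\tilde Y^\top\tilde Y\approx KI+\sqrt K(M'+M'^\top)\approx R'^\top R' .$$

Outside an event of probability $Ce^{-cn}$, both $\tilde Y^\top\tilde Y$ and $R'^\top R'$ have spectrum in $[cK,CK]$. For the lower bound on the first, use $Y^\top Y\succeq V^\top\Pi V$, where $\Pi$ projects orthogonally to the columns of $X$. By (F4), the Cholesky factor $R$ of $\tilde Y^\top\tilde Y$ satisfies
$$\mathbb E\|R-R'\|_F^2\le Cn^3/K.\tag{9}$$

**Step 3. From mean square to divergence.** Haar measure is invariant under conjugation by $O(K)$, so $\varphi$ is invariant under left multiplication by $O(K)$. Pad $R$ and $R'$ with zero rows. Then $\varphi(R)=\varphi(\tilde Y)$ and $\|\nabla\varphi(R)\|_F=\|\nabla\varphi(\tilde Y)\|_F$.

The function $\psi_n(Y)=\log\mathbb E_X\exp(\langle X,Y\rangle-\|X\|_F^2/2)$ is convex, and $\varphi(\tilde Y)=\psi_n(\sigma\tilde Y)-\frac s2\|\tilde Y\|_F^2+\text{const}$. Therefore
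$$\varphi(R)\le\varphi(R')+\langle\nabla\varphi(R),R-R'\rangle+\tfrac s2\|R-R'\|_F^2 .$$
Under the Bartlett law, $e^\varphi$ has mean one. The Donsker–Varadhan inequality and (1) give
$$\mathbb E\varphi(R')\le D(\mathrm{law}(R')\|\mathrm{Bartlett})=-\frac12\sum_{j<n}\log\det\Gamma_j\le\frac{\kappa_2n^2}2 .$$
Taking expectations and using (8) and (9), we conclude that
$$D_n=\mathbb E\varphi(R)\le\kappa_2n^2/2+Cn\sqrt{n^3/K}+Cn^3/K .\qquad∎$$

## Appendix B: Proof of Lemma 2

Drive two models $U,U'$ with the same noises, with $x'_0\sim\mathcal N(0,sI)$. The difference of the states obeys
$$x_t-x_t'=\rho U(x_{t-1}-x'_{t-1})+\rho(U-U')x'_{t-1},$$
and $\mathbb E|(U-U')x'_{t-1}|^2=s\|U-U'\|_F^2$. Minkowski's inequality gives
$$\mathbb E\|X-X'\|_F^2\le C\big(\mathbb E|x_0-x_0'|^2+n\|U-U'\|_F^2\big).\tag{10}$$
Let $P_{U,x}$ denote $P_U$ conditioned on $x_0=x$. By (10) and (F3),
$$D(P^n_U\|P^n_{U'})\le Cn\|U-U'\|_F^2,\qquad D(P^n_{U,x}\|P^n_{U'})\le C\big(|x|^2+K+n\|U-U'\|_F^2\big).\tag{11}$$

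The mean of $\psi_n$ follows from $\psi_n=\sum_t\ell(y_t)+\log(dQ^n/dP^n_{\rm st})$.

The gradient of $\psi_n$ is a posterior average of the vectors $(I-\Sigma_U^{-1})Y$, where $\Sigma_U\succeq I$ is the covariance of $Y$ under $P_U$. So $\|\nabla\psi_n\|_F\le\|Y\|_F$, and (F1) gives $\operatorname{Var}(\psi_n\mid U)\le CnK$.

The same gradient bound, with (10) for $x_0=x'_0$, gives
$$|\mathbb E_U\psi_n-\mathbb E_{U'}\psi_n|\le C\sqrt{nK}\sqrt n\,\|U-U'\|_F .$$
By (F1), $\operatorname{Var}(\mathbb E[\psi_n\mid U])\le Cn^2$. Adding the two variances proves the lemma. ∎

## Appendix C: Proof of Lemma 5

All estimates below are uniform in $U$. The sum $\sum_t\ell(y_t)$ has mean $n\kappa K$ and variance at most $CnK=o(n^4)$. So it suffices to treat the maximum in $\Lambda$.

Put $a_0=1$ and $a_k=p\rho^{|k|}$ for $k\ne0$, so that $\mathbb E\tilde y_i\tilde y_j^\top=a_{i-j}U^{i-j}$. Define
$$\Xi=\frac{\tilde Y^\top\tilde Y-KI}{\sqrt K},\qquad\theta_d=\frac{a_d\operatorname{tr}U^d}{\sqrt K},\qquad\theta=\sum_{d\ge1}\theta_d^2 .$$
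Then $\mathbb E\Xi_{[d]}=\theta_d\mathbf 1$ and $|\theta_d|\le\sqrt K\rho^d$. Steps 1 and 2 treat $\theta\le\varepsilon_0K$, for a small constant $\varepsilon_0$. Step 3 treats the remaining case.

**Step 1. The statistic $\Phi(\Xi)$.** Wick's formula gives
$$\operatorname{Cov}(\Xi_{i,i+d},\Xi_{k,k+d})=a_{i-k}^2+a_{i-k-d}\,a_{i-k+d}\,\frac{\operatorname{tr}U^{2d}}K .$$
The first term is the $(i,k)$ entry of $\Gamma_{n-d}$. The second is at most $\rho^{|i-k|+d}$ in absolute value. So $\operatorname{Cov}(\Xi_{[d]})$ is within $C\rho^d$ of $\Gamma_{n-d}$ in operator norm.

Let $f=\sum_{k\in\mathbb Z}a_k^2>1$. Then $f\mathbf 1=\Gamma_j\mathbf 1+e$ with $\sum_i|e_i|\le C$. Expanding gives $\mathbf 1^\top\Gamma_j^{-1}\mathbf 1\le j/f+C$, and so
$$\mathbf 1^\top(I-\Gamma_j^{-1})\mathbf 1\ge cj-C .$$
Also $\operatorname{tr}\big((I-\Gamma_j^{-1})\Gamma_j\big)=0$ and $n\sum_{d>n/2}\theta_d^2=o(1)$. Summing over $d$ and using (1),
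$$\mathbb E\Phi(\Xi)\ge(\kappa_2/2-o(1))n^2+cn\theta,\qquad\mathbb E\|\Xi\|_F^2\le C(n^2+n\theta).$$

As functions of $\tilde Y$, both $\Phi(\Xi)$ and $\|\Xi\|_F^2$ have gradient norm at most $C\|\tilde Y\|\,\|\Xi\|_F/\sqrt K$. Moreover, $\|\tilde Y\|\le C\sqrt K$ outside an event of probability $2e^{-K}$. By (F1), both have variance at most $C(n^2+n\theta)$. With probability tending to one, each is therefore within $o(n^2+n\theta)$ of its mean.

**Step 2. Replacing $\Xi$ by $R$.** For a unit vector $u\in\mathbb R^n$, the vector $\tilde Yu$ is Gaussian with covariance at most $CI$. Bernstein's inequality for $|\tilde Yu|^2$ and a net argument give $\|\Xi-\mathbb E\Xi\|\le C\sqrt n$ with probability tending to one. In addition,
$$\|\mathbb E\Xi\|\le2\sum_d\min\{\sqrt\theta,\sqrt K\rho^d\}\le C(\theta K)^{1/4}.$$
Hence $\|\Xi\|\le\varepsilon\sqrt K$, where $\varepsilon=C\big((\theta/K)^{1/4}+\sqrt{n/K}\big)$. For small $\varepsilon_0$ and large $K$ we have $\varepsilon\le1/2$.

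Put $M=R-\sqrt KI$. Then $M+M^\top=\Xi-M^\top M/\sqrt K$. By (F4),
$$\|M^\top M\|_F=\|M\|_4^2\le C\|\Xi\|_4^2\le C\|\Xi\|\,\|\Xi\|_F .$$
So the strictly upper triangles of $R$ and $\Xi$ differ by at most $C\varepsilon\|\Xi\|_F$ in Frobenius norm. It follows that $|\Phi(R)-\Phi(\Xi)|\le C\varepsilon\|\Xi\|_F^2$.

Fix $\varepsilon_0$ small enough that the resulting error $C\varepsilon n\theta$ is absorbed by the term $cn\theta$ from Step 1. With probability tending to one,
$$\Phi(R)\ge(\kappa_2/2-o(1))n^2+cn\theta-C\varepsilon n^2 .$$
If $\theta\le\sqrt{nK}$, then $\varepsilon=o(1)$. Otherwise $n^2=o(n\theta)$. In both cases $\Phi(R)\ge(\kappa_2/2-o(1))n^2$.

**Step 3. Large traces.** Choose $d_0$ with $\sum_{d>d_0}\rho^{2d}\le\varepsilon_0/2$, and put $\lambda=\sqrt{\varepsilon_0/(2d_0)}$. If $\theta>\varepsilon_0K$, then $|\theta_d|\ge\lambda\sqrt K$ for some $d\le d_0$. With the matching sign, $\Phi_{d,\pm}$ has mean at least $(n-d)\lambda^2K/2$ and variance at most $CnK$. Since $n=o(K)$, it exceeds $\kappa_2n^2$ with probability tending to one. ∎

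## Appendix D: Proof of Theorem 4

**Step 1. Lower bound on the delay.** Let $N=\lceil n_{\rm st}\rceil\ge c\sqrt K$. By (4) and Lemma 1,
$$1-J_m^*/n_{\rm st}\le C\log\gamma/K^2 .$$
The left side is also at most one. It remains to bound it by $Cm/K^2$ for finite $m$, which we do by verifying (3).

Fix $n\le N$ with $\delta=Q(T\le n)>0$, and let $Q'=Q(\cdot\mid T\le n)$. Cut the $n$ samples into at most $CN/\sqrt K$ consecutive blocks $Y_j$, each of length at most $\lceil\sqrt K\rceil$. Let $W^{(j)}$ be the state just before block $j$.

The next state is a function of $(W^{(j)},Y_j)$, and these two are independent under $P_\infty$. Under $Q'$ the final state is "stop". The laws of the first state under $Q'$ and $P_\infty$ have divergence at most $\log(1/\delta)$. Applying data processing and the chain rule to each block gives
$$-\log P_\infty(T\le n)\le\log\frac1\delta+\sum_j\mathbb E_{Q'}D\big(Q'_{Y_j\mid W^{(j)}}\,\big\|\,P_\infty\big).\tag{12}$$

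Fix one block $Y$ of length $L$, with preceding memory state $W$ and preceding hidden state $x$. Its term in (12) equals
$$\mathbb E_{Q'}\psi_L(Y)+\mathbb E_{Q'}D(Q'_{Y\mid W}\|Q^L).$$
By Lemmas 1 and 2 and (6), the first part is at most $L\kappa K+CK+C\sqrt{LK/\delta}$.

For the second part, $W$ takes at most $2^m+1$ values, so
$$\mathbb E_{Q'}D(Q'_{U\mid W}\|\mathrm{Haar})=D(Q'_U\|\mathrm{Haar})+I_{Q'}(U;W)\le\log(1/\delta)+m+1 .$$
By (F1), we can draw $U'$ from a kernel depending on $(U,W)$ so that, under $Q'$, it is Haar given $W$ and
$$\mathbb E_{Q'}\|U-U'\|_F^2\le C\big(m+\log(1/\delta)\big)/K.\tag{13}$$
Extend $Q$ by the same kernel, and let $\mathcal H=(U,U',x,W)$. Under $Q$, the law of $Y$ given $\mathcal H$ is $P^L_{U,x}$. Put $Z=\log(dP^L_{U,x}/dP^L_{U'})(Y)$. Joint convexity gives
$$\mathbb E_{Q'}D(Q'_{Y\mid W}\|Q^L)\le\mathbb E_{Q'}D(Q'_{Y\mid\mathcal H}\|P^L_{U'})=\mathbb E_{Q'}D(Q'_{Y\mid\mathcal H}\|Q_{Y\mid\mathcal H})+\mathbb E_{Q'}Z .$$
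The first term on the right is at most $D(Q'\|Q)=\log(1/\delta)$.

Under $Q$, the variable $Z-D(P^L_{U,x}\|P^L_{U'})$ is centered. Its variance is at most $CLK$ by (F1), because both Gaussian covariances lie between $I$ and $CI$ and $\mathbb E_Q|x|^2=sK$. Apply (6) to this variable and to $|x|^2$, and use (11) and (13). This yields
$$\mathbb E_{Q'}Z\le C\big(K+Lm/K+\sqrt{LK/\delta}\big).$$

Since $m\ge K^{3/2}$, the block contributes at most $L\kappa K+Cm/\sqrt K+CK^{3/4}/\sqrt\delta$ to (12). Summing over blocks gives (3) with $g=CNm/K$ and $v=CNK^{1/4}$. Since $Nm/K^2\ge c$, Lemma 3 gives $J_m^*\ge n_{\rm st}(1-Cm/K^2)$.

**Step 2. A detector that stores signs.** Let $w=\lfloor c_1\min\{m,\log\gamma,K^2\}/K\rfloor$, for a small constant $c_1\le1/6$. We choose $C_0$ after $c_1$, large enough that $\sqrt K\le w\le K$.

Store the last $2w+1$ sign vectors $v_t=\operatorname{sign}(y_t)\in\{\pm1\}^K$, initialized arbitrarily. For a large constant $B$ and a small constant $\beta$, compute
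$$H_t=\frac1K\sum_{i=t-2w}^{t-w-1}v_iv_{i-1}^\top,\qquad\hat H_t=H_t\,\mathbb 1\{\|H_t\|_F^2\le Bw\},$$
$$z_t=\beta\langle\hat H_tv_{t-1},\tilde y_t\rangle-\frac{\beta^2}2|\hat H_tv_{t-1}|^2 .$$
Let $\tau'$ be the CuSum stopping time with increments $\lfloor\ell(y_t)+z_t\rfloor$ and threshold $b$. Under $P_\infty$, the variable $e^{\ell(y_t)+z_t}$ has conditional mean one, so $P_\infty(\tau'\le t)\le te^{-b}$.

The signs occupy at most $m/2$ bits. The two counters for $\tau_{\rm st}$ and $\tau'$ occupy at most $2\lceil\log_2(b+1)\rceil\le m/2$ bits. So $\min\{\tau_{\rm st},\tau'\}$ is an $m$-bit detector.

**Step 3. Moments of $z_t$.** Fix $U$ and a pre-change history, and number the post-change samples from 1. We claim that
$$\mathbb Ez_t^2\le Cw^2\quad(t\ge2),\qquad\mathbb Ez_t\ge cw\quad(t\ge2w+2),\tag{14}$$
with constants independent of $c_1$ and $C_0$.

The mutual information between $\hat H_t$ and $(y_{t-1},y_t)$ is at most $-\frac K2\log(1-\rho^{2w})$, which is exponentially small in $\sqrt K$. By Pinsker's inequality and Cauchy–Schwarz, treating them as independent changes the first two moments of $z_t$ by $o(1)$. We do so.

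Write $\tilde y_t=p\rho U\tilde y_{t-1}+\sqrt{1-p^2\rho^2}\,e$, where $e$ and $\tilde y_{t-1}$ are independent standard Gaussians. For a fixed matrix $M$, the variable $\tilde y_{t-1}^\top Mv_{t-1}$ has mean $\sqrt{2/\pi}\operatorname{tr}M$ and variance at most $2\|M\|_F^2$. Also $\mathbb E|Mv_{t-1}|^2=\|M\|_F^2$ and $\mathbb E|Mv_{t-1}|^4\le3\|M\|_F^4$.

We always have $|\langle U,H_t\rangle|\le w$ and $\|\hat H_t\|_F^2\le Bw$. This proves the first claim, and it gives
$$\mathbb Ez_t\ge\beta p\rho\sqrt{2/\pi}\;\mathbb E\langle U,\hat H_t\rangle-\beta^2Bw/2-o(1).$$

For $t\ge2w+2$, the matrix $H_t$ involves only post-change samples. The $(k,l)$ entry of $\mathbb Ev_iv_{i-1}^\top$ is $\frac2\pi\arcsin(p\rho U_{kl})$. Hence
$$\mathbb E\langle U,H_t\rangle\ge2p\rho w/\pi,\qquad\|\mathbb EH_t\|_F^2\le w^2/K\le w .$$
By Gebelein's theorem [24], the maximal correlation between $x_i$ and $x_{i+j}$ is $\rho^j$. So each entry of $KH_t$ has variance at most $Cw$, and $\mathbb E\|H_t\|_F^2\le Cw$. By Markov's inequality, truncation reduces $\mathbb E\langle U,H_t\rangle$ by at most $Cw/B$. Taking $B$ large and then $\beta$ small proves (14).

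**Step 4. The delay.** Let $n=\lceil(1-c_2w/K)\bar n\rceil+1$, for a small constant $c_2$, and let $Z=\sum_{t=2}^nz_t$. We have $w\le Cc_1n$. For small $c_1$, (14) gives
$$\mathbb EZ\ge cw(n-2w-1)-Cw^2\ge cnw,\qquad\mathbb EZ^2\le Cn^2w^2 .$$
By the Paley–Zygmund inequality, $Z\ge cnw$ with probability at least $c$. The standard deviation of $\sum_{t=2}^n\ell(y_t)$ is $O(\sqrt{nK})=o(nw)$. So for small $c_2$, with probability at least $c$,
$$\sum_{t=2}^n\lfloor\ell(y_t)+z_t\rfloor\ge(n-1)(\kappa K-1)+cnw\ge b .$$
For large $C_0$ we have $n\le\bar n$, and Lemma 4 gives
$$J_m^*\le n_{\rm st}-c\,(c_2n_{\rm st}w/K-2)+C(1+n_{\rm st}/K).$$
Since $w\ge\sqrt K$ and $n_{\rm st}w/K\ge C_0/\kappa$, this is at most $n_{\rm st}(1-cw/K)$ when $C_0$ is large. ∎
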